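# Random Scaling without a Brownian Limit: Sharp Tail Bounds and Online Inference in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random scaling produces online confidence intervals for stochastic approximation (SA) when the partial sums of the iterates converge to a Brownian motion. That limit can fail under drifting data, heavy-tailed noise or a large step size. We study the random scaling statistic of a Brownian motion run on an arbitrary independent clock. Its tail is at most $e^{\sqrt3-c/2}$ for every clock and every $c$, and both constants are optimal. As the significance level tends to zero, the worst clock inflates the error probability by a factor tending to $e^{5/6}/2\approx1.15$. For symmetric stable limits there is no inflation below a fixed level, uniformly in the tail index. As applications, the critical value $9$ gives at least $95\%$ asymptotic coverage for a class of time-inhomogeneous SA procedures, and for least squares with conditionally Gaussian errors at every stable step size.

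## 1 Introduction

A stochastic approximation (SA) algorithm looks for a root $\theta^*$ through noisy updates
$$\theta_t=\theta_{t-1}-\eta_tZ_t(\theta_{t-1}),\qquad t\ge1.\tag{1}$$
Fix a coordinate $j$ and let $S_k=\sum_{t\le k}(\theta_t-\theta^*)_j$. Random scaling reports the interval $(\bar\theta_n)_j\pm c\,(\widehat V_n/n)^{1/2}$. Here $\bar\theta_n$ is the Polyak-Ruppert average, and $\widehat V_n=n^{-2}\sum_{k\le n}(S_k-\frac knS_n)^2$ can be updated online. The interval misses $\theta_j^*$ when $|t_n|>c$, where $t_n=S_n/(n\widehat V_n)^{1/2}$.

The statistic is due to Kiefer, Vogelsang and Bunzel [12], and underlies self-normalized inference for time series [17]. It was brought to stochastic gradient descent (SGD) in [13]. Xie and Zhang [19] justified it for constant step sizes by a functional central limit theorem (FCLT) for contracting Markov chains. They found it robust to the step size in experiments, and asked whether the Markov chain approach extends to time-inhomogeneous recursions. Rates in the FCLT are studied in [15].

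These guarantees need a Brownian limit. If the variance drifts, the limit is a Brownian motion run on an unknown clock. A symmetric stable limit has the same form, with a random clock. Critical values can be recomputed when the clock is known [14]. Otherwise the statistic is not pivotal, and its size error does not vanish [5]. For infinite variance, [3] changes the statistic and estimates critical values by subsampling.

This raises the question of how large the error can be over all clocks. The closest earlier result concerns Student's statistic. Bakirov and Székely [2] proved that it is conservative at conventional levels for independent Gaussians with unequal variances, and Ibragimov and Müller [10] applied this to a chosen number of batch means. We know of no counterpart for random scaling, whose distribution also depends on the order of the variances.

We prove such a counterpart, with sharp constants. As in [2], we start from an integral of a determinant. We identify the determinant with that of a Krein string [11], and bound it through the string's landscape function [8].

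Section 2 states the inequalities. Section 3 applies them to SA, and also answers the question of [19] about time-inhomogeneous chains. All proofs are in the appendices.

## 2 A Robust Online Inference Framework

### 2.1 Random Scaling on an Arbitrary Clock

For a process $Y$ on $[0,1]$, put
$$t(Y)=Y(1)\Big(\int_0^1(Y(r)-rY(1))^2\,dr\Big)^{-1/2}.$$
Let $B$ be a standard Brownian motion. The usual critical values are determined by $p_*(c)=\mathbb P(|t(B)|>c)$.

A *clock* is a nondecreasing right-continuous function $F:[0,1]\to[0,\infty)$ with $F(1)>0$. It may be random, provided it is independent of $B$. Define
$$\Psi(c)=\sup_F\ \mathbb P\big(|t(B\circ F)|\ge c\big),\qquad \kappa(c)=\min\Big\{\frac12,\ \frac{c-\sqrt{12}}{\sqrt3\,(c-1)}\Big\}.$$

**Theorem 2.1.** *The following statements hold.*

1. *For every $c>0$, $\Psi(c)\le e^{\sqrt3-c/2}$.*
2. *For every $c>\sqrt{12}$,*
$$\Psi(c)\le\frac{e^{5/6}}{\pi}\Big(\frac{2\sqrt3\,\pi+24/c}{\kappa(c)}\Big)^{1/2}e^{-c/2}.\tag{2}$$
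3. *As $c\to\infty$, we have $p_*(c)\sim\sqrt{8/\pi}\,e^{-c/2}$ and*
$$\frac{\Psi(c)}{p_*(c)}\to\frac{e^{5/6}}2=1.150\ldots$$

Part 1 is an equality at $c=\sqrt{12}$, since a single jump at $1/2$ gives $|t|=\sqrt{12}$. Its exponent is optimal by part 3. Part 3 also shows that, at small levels, protection against every clock adds only $5/3-2\log2+o(1)\approx0.28$ to the critical value.

Table 1: Two-sided critical values.

| Coverage | 90% | 95% | 99% |
|---|---|---|---|
| Brownian limit [1] | 5.32 | 6.75 | 10.02 |
| Sufficient for every clock, by (2) | 7.7 | 9 | 12 |

**Remark 2.1.** Some enlargement is necessary. Two equal jumps at $1/4$ and $3/4$ give $t^{-2}=1/48+\xi^2/8$ with $\xi$ standard Cauchy, so $\mathbb P(|t|>6.753)\approx0.059$.

The Gaussian structure is also needed. Independent random signs placed at the points $(2i-1)/(2n)$ give $|t|=\sqrt{12}\,n$ with probability $2^{1-n}$. This exceeds the bound in part 1 for $n\ge2$.

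### 2.2 Stable Limits

Let $L_\alpha$ be a symmetric $\alpha$-stable Lévy process. It is a Brownian motion run on an independent $\alpha/2$-stable subordinator, so Theorem 2.1 applies. At small levels the usual critical values need no correction.

**Theorem 2.2.** *There is an absolute constant $c_0$ such that*
$$\mathbb P(|t(L_\alpha)|\ge c)\le p_*(c)\qquad\text{for all }c>c_0\text{ and all }\alpha\in(0,2).$$

### 2.3 Confidence Intervals

Finite-dimensional convergence is enough to transfer these bounds to an algorithm.

**Proposition 2.1.** *Let $b_n>0$ be possibly random, and let $Y$ be a càdlàg process with $Y(1)\ne0$ almost surely. Suppose the finite-dimensional distributions of $S_{\lceil nr\rceil}/b_n$ converge to those of $Y$, for $r$ in a set of full measure containing $1$. Then*
$$\limsup_n\mathbb P(|t_n|>c)\le\mathbb P(|t(Y)|\ge c).$$
*In particular, $\limsup_n\mathbb P(|t_n|>c)\le\Psi(c)$ if every subsequence has a further subsequence with a limit of the form $B\circ F$.*

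## 3 Case Studies

### 3.1 Time-Inhomogeneous SA

In (1), let $\theta_0$ be fixed and let the random maps $Z_t$ be independent. Their laws and the deterministic step sizes may depend on both $t$ and $n$. All constants below are uniform in these indices.

**Assumption 3.1.** *For some $\gamma\in[0,1)$ and $c_1,c_2,\lambda>0$, we have $c_1t^{-\gamma}\le\eta_t\le c_2t^{-\gamma}$, $\lambda\eta_t\le1$, and*
$$\mathbb E\|\theta-\theta'-\eta_t(Z_t(\theta)-Z_t(\theta'))\|^2\le(1-\lambda\eta_t)^2\|\theta-\theta'\|^2.$$
*Moreover, $\mathbb EZ_t(\theta^*)=0$ and $\|Z_t(\theta)\|\le\Lambda_t(1+\|\theta-\theta^*\|)$, where $\Lambda_t$ is a function of $Z_t$ and the $\Lambda_t^2$ are uniformly integrable.*

**Theorem 3.1.** *Suppose Assumption 3.1 holds and $\liminf_n\operatorname{Var}(S_n)/n>0$.*

1. *Every subsequence has a further subsequence along which $(S_{\lceil nr\rceil}-\mathbb ES_{\lceil nr\rceil})/\sqrt n$ converges in finite-dimensional distributions to $B\circ F$, for a deterministic clock $F$.*
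2. *Suppose either that each $\mathbb EZ_t$ is affine, or that $\gamma>1/2$ and $\|\mathbb EZ_t(\theta)-H_t(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2$ for some matrices $H_t$. Then $\limsup_n\mathbb P(|t_n|>c)\le\Psi(c)$.*

The noise covariance and the Jacobian need not converge or vary slowly. No moment above the second is required. The proof treats constant and decaying steps together, using the contraction of the chain.

### 3.2 Linear Regression at Any Stable Step Size

Let $y_t=x_t^\top\theta^*+\varepsilon_t$, and run SGD with a constant step size:
$$\theta_t=\theta_{t-1}+\eta x_t(y_t-x_t^\top\theta_{t-1}).$$
Put $M_t=I-\eta x_tx_t^\top$. Call $\eta$ *stable* if $\lim_n n^{-1}\log\|M_n\cdots M_1\|<0$ almost surely. Stable step sizes can produce iterates of infinite variance even from Gaussian data [9].

**Theorem 3.2.**

1. *Let $\varepsilon_t=\sigma_t\xi_t$, where $(x_t,\sigma_t)$ is stationary and ergodic, $\sigma_t>0$, and the $\xi_t$ are i.i.d. standard Gaussians independent of that sequence. Suppose $\mathbb E\log(1+\|x_1\|+\sigma_1)<\infty$. Then for every stable $\eta$,*
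$$\limsup_n\mathbb P(|t_n|>c)\le\Psi(c).$$
2. *Let $(x_t)$ and $(\varepsilon_t)$ be independent i.i.d. sequences, with $\mathbb E\|x_1\|^4<\infty$ and $\|\mathbb EM_1^2\|<1$. Suppose $b_n^{-1}\sum_{t\le n}\varepsilon_t$ converges to a nondegenerate symmetric stable law for some constants $b_n$. Then $\limsup_n\mathbb P(|t_n|>c)\le p_*(c)$ for all $c>c_0$.*

Part 1 covers Gaussian, Laplace, Student and Cauchy errors, as well as dependent designs. It requires no finite mean and no limit law for the average.

## 4 Conclusion

The error probability of random scaling can be controlled without knowing or estimating the clock, and the cost of this robustness is small at small levels.

Some questions remain. The constant $c_0$ is not explicit, so we have not shown that the usual $95\%$ value is valid for all stable laws. The second row of Table 1 is sufficient but not claimed to be optimal. Our bounds concern one coordinate at a time, and they do not remove the stationary bias of nonlinear constant step size SA.

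# A Missing Proofs

## A.1 Notation

Let $\nu$ be a finite nonzero measure on $[0,T]$ with no atom at either endpoint. Let $u_-$ and $u_+$ solve $u''=u\nu$ in the sense of distributions, with
$$u_-(0)=u_+(T)=1,\qquad u_-'(0)=u_+'(T)=0.$$
Both are positive and convex, $u_-$ is nondecreasing, and $u_+$ is nonincreasing. We use right derivatives at atoms. Define
$$\Delta=u_-'u_+-u_-u_+'=u_-'(T),\qquad G(x,y)=\frac{u_-(x\wedge y)\,u_+(x\vee y)}{\Delta}.$$
The landscape function $\varphi(x)=\int_0^TG(x,y)\,dy$ solves $-\varphi''+\varphi\nu=1$ with Neumann boundary conditions. Put
$$\mathcal E=\int\varphi\,dx,\qquad k=\frac1{\mathcal E}\int\varphi^2d\nu=1-\frac1{\mathcal E}\int\varphi'^2dx\in(0,1],\qquad N=\int G(x,x)\,d\nu.$$
Also put
$$U_-(x)=\int_0^xu_-,\qquad U_+(x)=\int_x^Tu_+,\qquad m_\pm=\frac{U_\pm}{u_\pm},\qquad q_\pm=\frac{|u_\pm'|}{u_\pm}.$$
Then $m_-'=1-q_-m_-$ and $m_+'=q_+m_+-1$. Direct calculation gives
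$$\varphi=\frac{m_-+m_+}{q_-+q_+},\quad \varphi'=\frac{q_-m_+-q_+m_-}{q_-+q_+},\quad(\varphi m_-)'=\varphi-m_-^2,\quad(\varphi m_+)'=m_+^2-\varphi.\tag{3}$$

For a measure $\mu$ on $[0,1]$, define
$$w(\mu)=\mathcal E(\mu)^{-1/2},\qquad D(\mu)=\log\Delta(\mu)-\log(2w)-w+\tfrac53.$$
To *stretch $\mu$ by $T$* is to take $1/T$ times its image under $r\mapsto Tr$. This divides $\Delta$ by $T$, multiplies $\mathcal E$ by $T^3$, and preserves $k$ and $N$. Unless stated otherwise we stretch by $w(\mu)$, which gives a measure $\nu$ on $[0,w]$ with $\mathcal E(\nu)=w$.

By Lemma B.1, for each $w$ there is at most one $s>0$ with $w(s\mu)=w$. Evaluating $k,\Delta,D$ at this $s\mu$, set
$$R_\mu(w)=\frac1k\Big(\frac{w\sinh w}{\Delta}\Big)^{1/2}\le\frac{e^{5/6}}2\,\frac{e^{-D/2}}k.\tag{4}$$
Set $R_\mu(w)=0$ if there is no such $s$. For Lebesgue measure, $R_\mu\equiv1$.

## A.2 Proof of Theorem 2.1

By conditioning, we may take $\mu=dF$ deterministic. Atoms at $0$ and $1$ can be moved slightly inward, because the statistic converges as they return. Our upper bounds are continuous in $c$. It therefore suffices to bound $P=\mathbb P(|t(B\circ F)|>c)$ when $\mu$ has no endpoint atoms.

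**Part 2.** If $P>0$, formula (8) lets us rescale $\mu$ so that $w(\mu)=c$. For $s\ge1$, Lemmas B.1 and B.3 give
$$c^{-2}-\mathcal E(s\mu)\ge c^{-2}k(1-1/s),\qquad\Delta(s\mu)\ge\Delta(\mu)\,s^{c/\sqrt{12}}.$$
With $x=c/(4\sqrt3)$, formula (8) now yields
$$P\le\frac{c}{\pi\sqrt{k\Delta(\mu)}}\,\frac{\sqrt\pi\,\Gamma(x)}{\Gamma(x+1/2)}.$$
Lemma B.4 gives $k\Delta(\mu)\ge2c\,e^{c-5/3}\kappa(c)$. Watson's inequality [18] states that $\Gamma(x+1)/\Gamma(x+1/2)\le(x+1/\pi)^{1/2}$ for $x\ge0$. Substituting both bounds proves (2).

**Part 1.** The claim is trivial for $c\le\sqrt{12}$. The coefficient of $e^{-c/2}$ in (2) decreases with $c$, and at $c=5.5$ it is below $5.60<e^{\sqrt3}$. This settles $c\ge5.5$.

In the remaining range, normalize $\mu$ to have mass one, and use the eigenvalues $\lambda_0,-\lambda_1,\dots$ from the proof of Lemma B.1. We have $\lambda_0\le c^{-2}$. Since $K(x,x)\ge1/12$, taking the trace gives $\sum_{i\ge1}\lambda_i-\lambda_0\ge1/12-c^{-2}$. Hence $\sum_{i\ge1}\lambda_i\ge\lambda_0c^2/12$. Using $\prod(1+s\lambda_i)\ge1+s\sum\lambda_i$ in (10), we obtain
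$$P\le\mathbb P\big(\xi_0^2>c^2\xi_1^2/12\big)=\tfrac2\pi\arctan(\sqrt{12}/c).$$
The right side multiplied by $e^{c/2}$ increases for $c\ge2$. At $c=5.5$ the right side is below $0.358$, whereas $e^{\sqrt3-2.75}>0.361$.

**Part 3.** Putting $w=c+y$ in (9), with $R_\mu=1$, gives $p_*(c)\sim\sqrt{8/\pi}\,e^{-c/2}$.

Lemma B.4 shows that $R_\mu$ is small when $D$ is large. When $D$ is bounded, Lemma B.5 gives $k\to1$ uniformly as $w\to\infty$. Since $D\ge0$ by Lemma B.2, inequality (4) implies
$$\limsup_{w\to\infty}\ \sup_\mu R_\mu(w)\le e^{5/6}/2.\tag{5}$$
Together with (9), this proves the upper bound.

For the lower bound, choose $\mu$ whose stretch by $c$ is $\nu=\delta_1+\delta_{c-1}+\mathbf 1_{[1,c-1]}dx$. The landscape function of $\rho^2\nu$ equals $\rho^{-2}$ on $[1,c-1]$ and $\rho^{-2}+(1-x^2)/2$ on $[0,1]$. Solving also for $u_-$, we find
$$\mathcal E(\rho^2\nu)=c\rho^{-2}+\tfrac23,\qquad\Delta(\rho^2\nu)=2\rho^2\cosh(\rho(c-2))+\rho(1+\rho^2)\sinh(\rho(c-2)).$$
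Substitute $s=\rho^2$ and $\rho=1+y/c$ in (8). Fatou's lemma gives
$$\liminf_{c\to\infty}e^{c/2}P\ge\frac2\pi\int_{1/3}^\infty(2e^{y-2})^{-1/2}(2y-\tfrac23)^{-1/2}dy=e^{5/6}\sqrt{2/\pi}.\qquad\square$$

## A.3 Proof of Theorem 2.2

Let $\beta=\alpha/2$. The normalized clock is $\mu=\sum_iv_i\delta_{r_i}$. Here $v_1\ge v_2\ge\cdots$ are the normalized jumps of a subordinator with Lévy tail $y^{-\beta}$, and the $r_i$ are i.i.d. uniform and independent of $v$. By (9) and continuity of $p_*$, it suffices to prove $\mathbb ER\le1$ for all large $w$, uniformly in $\beta$, where $R=R_\mu(w)$. By (5), we may assume $R\le6/5$.

Put
$$h_i=wv_i,\qquad V=\sum_ih_i^2,\qquad\nu^0=\sum_ih_i\delta_{wr_i}.$$
If $R>0$, the stretched measure defining $R$ is $\lambda\nu^0$, where $\mathcal E(\lambda\nu^0)=w$. Lemma B.1 gives $\lambda\ge1$. Write $\mathbb E_v$ for expectation given $v$.

**Step 1: a large atom.** By Lemmas B.4 and B.5, there is an absolute constant $A\ge1$ such that $h_1\ge A$ implies $R\le1/2$.

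**Step 2: bounded $V$.** We show that $\mathbb E_vR\le1+o(1)$ as $w\to\infty$, uniformly for bounded $V$. By Lemma B.4, there is a constant $D_0$ such that $R\le1$ when $D>D_0$. So consider the event $D\le D_0$, on which $k\to1$.

The $\nu^0$-mass of an interval of length $\ell$ has mean $\ell$ and variance at most $V\ell/w$. Thus most unit intervals have $\nu^0$-mass close to one, with probability tending to one. Lemma B.5 gives the same conclusion for $\lambda\nu^0$. Hence $\lambda\to1$. Consequently, $\lambda\nu^0$ converges weakly in probability to Lebesgue measure within any fixed distance $L$ of either endpoint.

For Lebesgue measure, the quantity in Lemma B.2 is
$$J_-(L)=\log\sinh L-L-\tfrac12\tanh L+\tfrac43\ \longrightarrow\ \tfrac56-\log2\qquad(L\to\infty).$$
That lemma gives $D\ge J_-(L)+J_+(w-L)$, and these terms are continuous under weak convergence. So $D\ge5/3-2\log2-o_{\mathbb P}(1)$. By (4), $R\le1+o_{\mathbb P}(1)$, and the claim follows because $R$ is bounded.

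**Step 3: small $V$.** We prove
$$\mathbb E_vR\le1-V/16+O(V/w+V^{3/2}).\tag{6}$$
Work in $H^1[0,w]$, with $\|g\|^2=\int(g^2+g'^2)$. Its reproducing kernel $G_0$ satisfies
$$G_0(x,x)=\frac{\cosh x\cosh(w-x)}{\sinh w}=\tfrac12+O\big(e^{-2x}+e^{-2(w-x)}\big).$$
Identify a signed measure $\zeta$ with its representer in $H^1$. Let $T_\zeta$ be the trace class operator with form $\int gh\,d\zeta$. Then $\|\delta_x\|^2$, $\|T_{\delta_x}\|_{HS}$ and $\operatorname{tr}T_{\delta_x}$ all equal $G_0(x,x)$.

Take $\zeta=\nu^0-dx=\sum_ih_i(\delta_{wr_i}-dx/w)$, and set
$$\Xi=\|\zeta\|+\|T_\zeta\|_{HS}+|\operatorname{tr}T_\zeta|.$$
Each term is the norm of a sum of independent centered Hilbert space variables of sizes $O(h_i)$. Hence $\mathbb E_v\Xi^4=O(V^2)$.

Write $\lambda=1+\delta/w$ and $\zeta'=\lambda\nu^0-dx=(\delta/w)\,dx+\lambda\zeta$. Solving the landscape equation gives
$$\varphi=1-(I+T_{\zeta'})^{-1}\zeta',\qquad\mathcal E(\lambda\nu^0)=w-\delta+\langle\zeta',(I+T_{\zeta'})^{-1}\zeta'\rangle.$$
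For small $\Xi$ and $0\le\delta\le2\Xi^2$, the last inner product is $\|\zeta\|^2+O(\Xi^3)$. By the intermediate value theorem, the solution of $\mathcal E=w$ lies in this range. It satisfies
$$\delta=\|\zeta\|^2+O(\Xi^3),\qquad1-k=O(\Xi^2/w).$$
The derivative of $\log\Delta$ in the direction $\zeta'$ is $\int G(x,x)\,d\zeta'$, by the series in Lemma B.1. Integrating along the segment from $dx$ to $\lambda\nu^0$ gives
$$\log\frac{\Delta(\lambda\nu^0)}{\sinh w}=\log\det(I+T_{\zeta'})=\operatorname{tr}T_\zeta+\frac\delta2-\frac12\|T_\zeta\|_{HS}^2+O(\Xi^2/w+\Xi^3).$$
Therefore
$$R=1-\tfrac12\operatorname{tr}T_\zeta+\tfrac18(\operatorname{tr}T_\zeta)^2-\tfrac14\|\zeta\|^2+\tfrac14\|T_\zeta\|_{HS}^2+O(\Xi^2/w+\Xi^3).$$
This expansion also holds when $\Xi$ is not small, because $R$ is bounded. Finally, independence gives
$$\mathbb E_v\operatorname{tr}T_\zeta=0,\qquad\mathbb E_v(\operatorname{tr}T_\zeta)^2=O(V/w),$$
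$$\mathbb E_v\|\zeta\|^2=V/2+O(V/w),\qquad\mathbb E_v\|T_\zeta\|_{HS}^2\le V/4+O(V/w).$$
This proves (6).

**Step 4: averaging over $v$.** Fix $\epsilon>0$. Use Step 3 for small $V$, the bound $R\le6/5$ for $V\ge1/\epsilon$, and Step 2 in between. For all large $w$ and all $v$, we get
$$\mathbb E_vR\le1+\epsilon V.\tag{7}$$
We use two identities for normalized stable jumps [16]:
$$\mathbb E\frac1{v_1}=\frac1{1-\beta},\qquad\mathbb E\sum_ig(v_i)=\frac{\sin\pi\beta}\pi\int_0^1g(v)\,v^{-1-\beta}(1-v)^{\beta-1}dv\quad(g\ge0).$$
Put $\ell=w(1-\beta)$, and take $w\ge2A$. If $\ell\ge2A$, Markov's inequality gives $\mathbb P(h_1<A)\le1/2$. Step 1 then gives $\mathbb ER\le\frac14+\frac35<1$.

Suppose instead that $\ell<2A$. The second identity gives $\mathbb E[V;h_1<A]\le2A\ell$. Choose $y$ with $y^{-\beta}=\ell/(4A)<1/2$. The unnormalized jumps below $y$ have expected sum at most $yw/(4A)$. Their sum is thus at most $yw/(2A)$ with probability at least $1/2$. Independently, exactly one jump exceeds $y$ with probability at least $e^{-1/2}\ell/(4A)$. When both events occur, $h_1\ge A$. Hence $\mathbb P(h_1\ge A)\ge\ell/(14A)$. Step 1 and (7) give
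$$\mathbb ER-1\le-\frac{\ell}{28A}+2\epsilon A\ell.$$
Taking $\epsilon=1/(56A^2)$ completes the proof. $\square$

## A.4 Proof of Proposition 2.1

We use a truncation argument, as in [7]. Let $Y_n(r)=S_{\lceil nr\rceil}/b_n$ and
$$I_{n,L}=\int_0^1L\wedge\Big(Y_n(r)-\frac{\lceil nr\rceil}nY_n(1)\Big)^2dr.$$
For bounded continuous $g$, every mixed moment $\mathbb E[g(Y_n(1))I_{n,L}^p]$ converges, by Fubini's theorem and dominated convergence. Thus $(Y_n(1),I_{n,L})$ converges in law to its analogue for $Y$. The event $|t_n|>c$ implies the closed condition $Y_n(1)^2\ge c^2I_{n,L}$. Apply the portmanteau theorem and let $L\to\infty$. $\square$

## A.5 Proof of Theorem 3.1

Put $e_t=\theta_t-\theta^*$. Compare one update with the update started at $\theta^*$. Because $\mathbb EZ_t(\theta^*)=0$, the conditional cross term is $O(\eta_t^2(1+\|e_{t-1}\|))$. Young's inequality gives
$$\mathbb E\|e_t\|^2\le(1-\lambda\eta_t/2)\,\mathbb E\|e_{t-1}\|^2+C\eta_t^2.$$
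The step size bounds then imply
$$\mathbb E\|e_t\|^2\le Ct^{-\gamma},\qquad\sum_{l\ge t}\prod_{i=t+1}^l(1-\lambda\eta_i)\le Ct^\gamma.$$

The variables $\|e_t\|^2$ are uniformly integrable. Indeed, after a bounded number of steps, the error is bounded by a product of independent factors $C(1+\Lambda_i)$. For $\gamma>0$, combine this with $\mathbb E\|e_t\|^2\to0$. For $\gamma=0$, the chain restarted at $\theta^*$ exactly $l$ steps earlier approximates $\theta_t$ in $L^2$, with error exponentially small in $l$. These statements hold uniformly for restarted chains as well.

Divide time into $K_n=\lfloor n^{(1-\gamma)/4}\rfloor$ nearly equal blocks. Restart at $\theta^*$ in each block, using the same maps. This changes any partial sum by $O(K_nn^{\gamma/2})=o(\sqrt n)$ in $L^2$, and makes the block sums independent.

Within a block, the expected remaining sum is $Ct^\gamma$-Lipschitz in the state at time $t$. The Doob martingale differences of the block sum are therefore bounded by $C(1+\Lambda_t)(1+\|e_{t-1}\|)$, and have uniformly integrable squares. Split each difference into a bounded centered part and a centered part that is small in $L^2$. The fourth moment bound for bounded martingale differences shows that the squared centered block sums, divided by their lengths, are uniformly integrable.

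Lindeberg's theorem now applies, and incomplete blocks have variance $o(n)$. By Helly's theorem, the cumulative variances divided by $n$ converge along a subsequence to a Lipschitz function $F$. The variance assumption gives $F(1)>0$. This proves part 1.

For affine mean fields, $\|\mathbb Ee_t\|\le(1-\lambda\eta_t)\|\mathbb Ee_{t-1}\|$. In the other case, contraction implies $\|I-\eta_tH_t\|\le1-\lambda\eta_t$, so the same recursion holds with an added $O(t^{-2\gamma})$. This gives $\|\mathbb Ee_t\|=O(t^{-\gamma})$. In both cases $\sum_{t\le n}\|\mathbb Ee_t\|=o(\sqrt n)$, and Proposition 2.1 proves part 2. $\square$

## A.6 Proof of Theorem 3.2

In both parts $\eta$ is stable, and $e_t=M_te_{t-1}+\eta x_t\varepsilon_t$. An affine recursion with stationary ergodic coefficients, finite logarithmic moments and negative Lyapunov exponent has a stationary solution that attracts every solution [4]. Hence $(e_t)$ is tight.

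The series $C_t=I+\sum_{l>t}M_l\cdots M_{t+1}$ converges almost surely, is stationary, and satisfies $C_{t-1}=I+C_tM_t$. Set $s_t=\eta(C_tx_t)_j$ and $\rho_t=((C_t-I)e_t)_j$. Then
$$S_l=\sum_{t\le l}s_t\varepsilon_t+\rho_0-\rho_l,$$
and $(\rho_l)$ is tight. Moreover, $\mathbb P(s_1\ne0)>0$. Otherwise the $j$-th row of $C_{t-1}-C_t$ would always be the $j$-th unit vector, contradicting stationarity.

For part 1, let $b_n^2=\sum_{t\le n}s_t^2\sigma_t^2$, which tends to infinity almost surely. Given $(x_t,\sigma_t)_t$, the process $b_n^{-1}\sum_{t\le nr}s_t\varepsilon_t$ has the law of $B\circ F_n$, for a clock of total mass one. Random probability measures on $[0,1]$ have subsequential limits in law. Along such a subsequence, the finite-dimensional distributions converge at $1$ and outside a countable set. Proposition 2.1 applies.

For part 2, $\mathbb Es_1^2<\infty$, because $C_1$ is square integrable and independent of $x_1$. Put $g_n(u)=n(1-\mathbb Ee^{iu\varepsilon_1/b_n})$. After rescaling $b_n$, we have $g_n(u)\to|u|^\alpha$ locally uniformly. Since $g_n$ is negative definite, $|g_n|^{1/2}$ is subadditive, so $|g_n(u)|\le C(1+u^2)$. The ergodic theorem gives
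$$\prod_{nr<t\le nr'}\Big(1-\frac{g_n(us_t)}n\Big)\to\exp\big(-(r'-r)|u|^\alpha\,\mathbb E|s_1|^\alpha\big).$$
These are the conditional characteristic functions of conditionally independent increments. The limit is thus a multiple of $L_\alpha$, or of $B$ if $\alpha=2$. Apply Proposition 2.1 and Theorem 2.2. $\square$

# B Auxiliary Lemmas

Throughout, $\mu$ is a finite nonzero measure on $[0,1]$ without endpoint atoms.

**Lemma B.1.** *We have $\mathcal E(\mu)\ge1/\mu([0,1])$ and*
$$\mathcal E(s\mu)\le\mathcal E(\mu)\Big(1-k(\mu)+\frac{k(\mu)}s\Big),\qquad\frac{d\log w(s\mu)}{d\log s}=\frac{k(s\mu)}2,\qquad\frac{d\log\Delta(s\mu)}{d\log s}=N(s\mu).$$
*For $F(r)=\mu([0,r])$, the probability $P=\mathbb P(|t(B\circ F)|>c)$ satisfies*
$$P=\frac1\pi\int_{\{s:\,w(s\mu)>c\}}\frac{ds}{s\sqrt{\Delta(s\mu)\,(c^{-2}-\mathcal E(s\mu))}}\tag{8}$$
*and*
$$P=\frac2\pi\int_c^\infty R_\mu(w)\Big(\frac w{\sinh w}\Big)^{1/2}\frac{c\,dw}{w\sqrt{w^2-c^2}}.\tag{9}$$

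*Proof.* Picard iteration gives
$$\Delta(\mu)=\sum_{l\ge1}\int_{x_1<\dots<x_l}\prod_{i=2}^l(x_i-x_{i-1})\,d\mu^{\otimes l}.$$
Its derivative in the direction $\delta_x$ is $u_-(x)u_+(x)$. This proves the identity for $N$.

Let $K$ be the positive trace class operator on $L^2(\mu)$ with kernel
$$K(x,y)=\int_0^1(\mathbf 1_{x\le r}-r)(\mathbf 1_{y\le r}-r)\,dr=\tfrac13-x\vee y+\tfrac12(x^2+y^2).$$
This kernel satisfies $-\partial_x^2K=\delta_y-1$, Neumann conditions, and $\int K\,dx=0$. The landscape equation therefore gives
$$\langle\varphi,1\rangle=1,\qquad(I+K)\varphi=\mathcal E\cdot1.$$
It follows that $\mathcal E(s\mu)$ is the minimum of $s^{-1}\|g\|^2+\langle g,Kg\rangle$ over $\langle g,1\rangle=1$, and that $g=\varphi$ is the minimizer at $s=1$. Cauchy-Schwarz gives the lower bound on $\mathcal E$. Taking $g=\varphi$ gives the upper bound, and equality at $s=1$ gives the derivative of $w$.

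Next we claim that
$$\det(I+K-z\,1\otimes1)=\Delta(\mu)\,(\mathcal E(\mu)-z).$$
Take successive differences of rows and columns in the Fredholm minor at $x_1<\dots<x_l$. Then $z$ occurs in one entry only, whose cofactor is $\prod(x_i-x_{i-1})$. So the determinant is affine in $z$ with slope $-\Delta$. It vanishes at $z=\mathcal E$, where $\varphi$ lies in the kernel. This proves the claim.

The event $|t|>c$ says that the Gaussian quadratic form of $c^{-2}1\otimes1-K$ is positive. This operator has at most one positive eigenvalue. If it has none, both sides of (8) vanish. Otherwise write the form as $\lambda_0\xi_0^2-\sum_{i\ge1}\lambda_i\xi_i^2$, with $\lambda_i\ge0$ and independent standard Gaussians $\xi_i$. Craig's formula [6] reads
$$\mathbb P(\xi_0^2>y)=\frac1\pi\int_1^\infty\frac{e^{-sy/2}}{s\sqrt{s-1}}\,ds.$$
Integrating out $\xi_1,\xi_2,\dots$ gives
$$P=\frac1\pi\int_{1/\lambda_0}^\infty\frac{ds}{s\sqrt{(s\lambda_0-1)\prod_{i\ge1}(1+s\lambda_i)}}.\tag{10}$$
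The determinant identity for $s\mu$ turns this into (8). The substitution $w=w(s\mu)$ gives (9). $\square$

The next lemma is the source of the constant $e^{5/6}/2$. Let
$$\psi(m)=\frac1m+\frac{m^2}2-\frac32=\frac{(m-1)^2(m+2)}{2m}\ge0.$$
For the stretched measure on $[0,w]$, define
$$J_-(x)=\log U_-(x)+\frac12\int_0^xm_-^2-\frac{3x}2+\frac43,$$
and define $J_+$ by reflection.

**Lemma B.2.** *We have $J_-'=\psi(m_-)$ and $J_+'=-\psi(m_+)$. If $w\ge2$ and $1\le x\le w-1$, then $J_\pm(x)\ge0$ and*
$$D\ge J_-(x)+J_+(x).$$
*In particular, $\Delta(\mu)\ge2we^{w-5/3}$ whenever $w\ge2$.*

*Proof.* The derivatives follow from $(\log U_-)'=1/m_-$ and its reflection. Let $J_0(x)=\log x+x^3/6-3x/2+4/3$. Then $J_0'=\psi$, $J_0(1)=0$, and $J_-(x)-J_0(x)\to0$ as $x\downarrow0$. Since $m_-(x)\le x$ and $\psi$ decreases on $(0,1]$, we get $J_-(1)\ge0$. Monotonicity and reflection give $J_\pm(x)\ge0$.

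Fix $x$, and put $S=m_-+m_+$ and $Q=q_-+q_+$ at that point. The Wronskian formula and integration of (3) give
$$\Delta(\nu)=\frac{U_-U_+Q}{m_-m_+},\qquad w=\mathcal E(\nu)=\int_0^xm_-^2+\int_x^wm_+^2+\frac{S^2}Q.$$
Combining these,
$$\log\Delta(\nu)-w=J_-+J_+-\frac83+\log Q+\frac{S^2}{2Q}-\log(m_-m_+).$$
Now $\log Q+S^2/(2Q)\ge1+\log(S^2/2)$ and $S^2\ge4m_-m_+$. The right side is therefore at least $J_-+J_++\log2-5/3$. $\square$

**Lemma B.3.** *We have $N(\mu)\ge w(\mu)/\sqrt{12}$.*

*Proof.* Extend the stretched measure evenly and $2w$-periodically to $\mathbb R$. Write $\langle\cdot\rangle$ for the average over a period. The transfer matrix of $u''=u\nu$ over a period has positive entries and determinant one. Its Perron eigenvector gives a positive increasing convex solution $v$ with $v(x+2w)=\Lambda v(x)$, for some $\Lambda>1$. Define the periodic functions
$$a=\frac v{v'},\qquad b(x)=a(-x),\qquad m(x)=\frac1{v(x)}\int_{-\infty}^xv.$$

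Let $\widetilde G$ be the whole-line Green function formed from $v(x)$ and $v(-x)$. The Neumann function $G$ is the sum of its images under reflection and translation. Hence $G\ge\widetilde G$, and the periodic extension of $\varphi$ is $\int_{\mathbb R}\widetilde G(\cdot,y)\,dy$. The calculation in (3) gives $(\varphi m)'=\varphi-m^2$. Thus $\langle m^2\rangle=\langle\varphi\rangle=1$.

The second derivative of $x\mapsto\widetilde G(x,x)$ is $2\widetilde G\nu-2/(a+b)$. Integration over a period and Jensen's inequality give
$$N\ge\int_0^w\widetilde G(x,x)\,d\nu=w\Big\langle\frac1{a+b}\Big\rangle\ge\frac w{2\langle a\rangle}.$$

It remains to show $\langle a\rangle\le\sqrt3$. Convexity of $v$ gives $da\le dx$. Integrating the positive part of a tangent line gives $a\le2m$. Also $am'=a-m$. Integrating the differential of the periodic function $a(z-2m)^2$, we obtain
$$0\le\big\langle(z-2m)^2-4(z-2m)(a-m)\big\rangle=z^2-4z\langle a\rangle+\langle8am-4m^2\rangle\le z^2-4z\langle a\rangle+12.$$
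Take $z=\sqrt{12}$. $\square$

**Lemma B.4.** *If $w>\sqrt{12}$, then $ke^D\ge\kappa(w)$. If $w\ge30$, then $1/k\le4e^{D/4}$, and hence $R_\mu(w)\le5e^{-D/4}$.*

*Proof.* Suppose $k<\kappa_0\le1/2$. For $z\in[k,\kappa_0]$, set
$$s_z=\frac{k(1-z)}{(1-k)z},\qquad w_z=w\Big(\frac{1-z}{1-k}\Big)^{1/2}>2.$$
Lemma B.1 gives $w(s_z\mu)\ge w_z$. Apply Lemma B.2 to $s_{\kappa_0}\mu$, and integrate Lemma B.3 from $s_{\kappa_0}$ to $s_k=1$. Since $-d\log s_z=dz/(z(1-z))$ and $-d\log w_z=dz/(2(1-z))$, we get
$$D\ge\int_k^{\kappa_0}\Big[w_z\Big(\frac1{\sqrt{12}}-\frac z2\Big)-\frac z2\Big]\frac{dz}{z(1-z)}.\tag{11}$$

First take $\kappa_0=\kappa(w)$. Subtracting $\log(\kappa_0/k)$ from both sides subtracts $1-z$ from the bracket. We have
$$w_z\ge w-w\frac{z-k}{1-k},\qquad0<\frac1{\sqrt{12}}-\frac z2\le\frac{1-k}{\sqrt{12}}.$$
The new bracket is therefore at least
$$\frac w{\sqrt{12}}-1-\frac{w-1}2z-\frac w{\sqrt{12}}(z-k)\ \ge\ \frac{w-1}2(\kappa_0+k-2z).$$
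This last function is decreasing and odd about the midpoint of $[k,\kappa_0]$, while the weight $1/(z(1-z))$ is decreasing. Its weighted integral is thus nonnegative, and $ke^D\ge\kappa_0$.

Next take $\kappa_0=1/4$ and $w\ge30$. The bracket in (11) exceeds $4$, so $D\ge4\log(1/(4k))$.

In either case, if $k\ge\kappa_0$, the claim follows from $D\ge0$. The bound on $R_\mu$ follows from (4). $\square$

**Lemma B.5.** *Suppose $D\le D_0$ and $w\ge6$, and let $\nu$ be the stretched measure.*

1. *The functions $m_\pm$ and the masses of the atoms of $\nu$ are bounded by a constant depending only on $D_0$.*
2. *For each $\epsilon>0$, outside a set of Lebesgue measure at most $C(D_0,\epsilon)$, we have $|\varphi'(x)|\le\epsilon$ and $|\nu([x,x+1])-1|\le\epsilon$.*
3. *As $w\to\infty$, $k\to1$ uniformly.*

*Proof.* Lemma B.2 gives $\int_1^{w-1}\psi(m_\pm)\le D_0$. Every unit interval in $[1,w-1]$ thus contains a point where $m_-^2\le2D_0+3$. Since $m_-'\le1$ and $m_-(0)=0$, the function $m_-$ is bounded. The same holds for $m_+$.

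Consider an atom of mass $h$ at $x$. By reflection, assume $x\le w/2$. Convexity gives $U_-(x+2)\ge2h\,u_-(x)$. If $x\ge1$, then
$$\log\frac{U_-(x+2)}{U_-(x)}=\int_x^{x+2}\frac1{m_-}\le D_0+3,$$
so $2h\le e^{D_0+3}m_-(x)$. If $x<1$, then $\log(2h)\le\log U_-(x+2)\le D_0+5$, by the definition of $J_-$. This proves part 1.

For part 2, consider any sequence of measures and points for which $\int_{x-2}^{x+2}\psi(m_\pm)\to0$. Then $1/m_-\to1$ in $L^1$ on these windows, so $U_-(x+y)/U_-(x)\to e^y$ uniformly for $|y|\le2$. Both $U_-$ and $u_-$ are convex, so the first and second derivatives also converge for $|y|<2$. Thus $m_-(x)\to1$ and $q_-(x)\to1$, and similarly for $m_+$ and $q_+$. Formula (3) gives $\varphi'(x)\to0$, and $u_-''=u_-\nu$ gives $\nu([x,x+1])\to1$.

Consequently, there is $\delta=\delta(\epsilon)>0$ such that both estimates hold whenever the two window integrals are at most $\delta$. By Markov's inequality, this fails on a subset of $[3,w-3]$ of measure at most $8D_0/\delta$. This proves part 2.

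Finally, $|\varphi'|\le\max(m_-,m_+)$ by (3), and $1-k=w^{-1}\int_0^w\varphi'^2$. Parts 1 and 2 now give part 3. $\square$
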